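# EXACT MINIMAX RISK IN NONPARAMETRIC AUTOREGRESSION WITH SIDE INFORMATION ON THE STATIONARY DENSITY

Claude

*Autonomous unpublished manuscript*

We consider a first order nonparametric autoregression with Gaussian innovations of known constant variance. Besides a path of length $n$, the statistician is given $N$ independent draws from the stationary density, or this density itself. For Sobolev classes on the real line of integer order $\beta\ge2$, we find the exact local asymptotic minimax risk in $L_2([0,1])$. The centre of localization may be any function in the interior of the class with finite limits at infinity and an almost everywhere nonzero derivative on $[0,1]$. Pinsker's constant remains valid if $\log N/(n^{1/(2\beta+1)}\log n)$ tends to zero. If this ratio has a positive limit, the constant is strictly smaller and is given by a matrix filtering problem on the level sets of the centre. The worst-case lower bound for the self-normalized risk, however, persists even when the stationary density is known.

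Key words: exact asymptotics, known marginal distribution, minimax risk, nonparametric autoregression, Pinsker's constant.

Mathematics Subject Classification: Primary 62G05; secondary 62M05, 62C20.

## 1. Introduction

This paper determines how far the efficiency bound for estimating an autoregression function can be lowered by information about the stationary density.

Exact asymptotics of the minimax risk in Sobolev classes go back to Pinsker (1980), and for regression to Nussbaum (1985) and Golubev and Nussbaum (1990). Neumann and Thorarinsdottir (2006) obtained a bound of the same form for an autoregression function $m$, with the stationary density $\pi_m$ in the role of the design density. This agrees with the asymptotic equivalence of the two models (Grama and Neumann, 2006).

In regression the design is ancillary, so the lower bound also covers estimators which know the design density. In autoregression $\pi_m$ depends on $m$. The efficient bandwidth of Neumann and Thorarinsdottir is computed from $\pi_m$, whereas their lower bound concerns estimators based on the path alone. Their estimator needs only one functional of $\pi_m$, which can be estimated. We ask what an estimator can achieve if it makes full use of this density, or of a large sample from it.

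We answer this question for Gaussian innovations with known constant variance, smoothness $\beta\ge2$, and small neighbourhoods of a function $m_0$ satisfying (A1) below. A sample of size $N$ from $\pi_m$ does not change the constant if $\log N=o(n^{1/(2\beta+1)}\log n)$. Beyond this threshold it lowers the constant strictly. At each level $y$ it supplies one linear relation between the branches of $m^{-1}$. This relation is available up to a frequency proportional to $((b-y)(y-a))^{-1/2}$, where $a$ and $b$ are the infimum and supremum of $m_0$. We compute the resulting constant and prove matching upper and lower bounds. We also show that the formula fails for $\beta=1$, and that for $\beta\geq 2$ the worst-case bound of Neumann and Thorarinsdottir holds even for estimators which know $\pi_m$.

Known or parametric marginal laws have been used to improve root-$n$ estimators by Bickel, Ritov and Wellner (1991) and, for Markov chains, by Penev, Peng, Schick and Wefelmeyer (2004). Closest to our problem is regression from uncoupled data. Rigollet and Weed (2019) found the rate $\log\log N/\log N$ for a monotone function observed in this way. Balabdaoui and Chen (2026) combine matched and unmatched samples in a linear model. We know of no earlier exact nonparametric constant for such a combination of data.

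Several of our tools are borrowed. Hermite estimates of moments and moment matching for normal mixtures are used as in Cai and Low (2011) and Wu and Yang (2020). Lemma 2.1(i) is a form of the duality between linear minimax and Bayes estimation (Läuter, 1975; Pilz, 1986). The use of the van Trees inequality for Pinsker-type bounds follows Belitser and Levit (1995). The main new device is a parametrization by inverse branches, in which the constraint imposed by $\pi_m$ becomes exactly linear.

## 2. Main Assumptions and the Efficiency Constant

Let $X_0,\dots,X_n$ be a stretch of the stationary process

$$(2.1)\qquad X_t=m(X_{t-1})+\sigma\varepsilon_t,$$

where the $\varepsilon_t$ are independent standard normal variables, $\sigma>0$ is a known constant and $m$ is bounded. Denote by $\nu_m$ the law of $m(X_0)$ and by $\varphi_\sigma$ the $\mathcal N(0,\sigma^2)$ density. Then $\pi_m=\nu_m*\varphi_\sigma$. The distribution functions of $\pi_m$ and $\nu_m$ are $\Pi_m$ and $F_m$.

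Independently of the path, we observe i.i.d. variables $Y_1,\dots,Y_N$ with density $\pi_m$, where $0\le N=N_n\le\infty$. The value $N=\infty$ means that $\pi_m$ is given. Throughout, $h=n^{-1/(2\beta+1)}$. We assume:

**(A1)** $\beta\ge2$ is an integer. The function $m_0$ has $\beta$ generalized derivatives on $\mathbb R$ and finite limits at $\pm\infty$. It satisfies $m_0'\ne0$ almost everywhere on $[0,1]$, and $\Delta:=L-\int_{\mathbb R}(m_0^{(\beta)})^2>0$.

**(A2)** $h\log(N+1)/\log(1/h)\to\kappa\in[0,\infty]$.

We study the local minimax risk

$$R_n(\epsilon)=\inf_{\widetilde m}\sup_{m\in\mathcal U_\epsilon}n^{\frac{2\beta}{2\beta+1}}E_m\|\widetilde m-m\|^2_{L_2([0,1])},\qquad 
\mathcal U_\epsilon=\Big\{m:\int_{\mathbb R}(m^{(\beta)})^2\le L,\ \|m-m_0\|_\infty\le\epsilon\Big\},$$

where $\widetilde m$ may use all the data. The symbols $\pi_0,\Pi_0,\nu_0,F_0$ refer to $m=m_0$.

Let $a=\inf m_0$, $b=\sup m_0$ and $\rho(y)=\sqrt{(b-y)(y-a)}$. Remove from $(a,b)$ the critical values of $m_0$ and the points $m_0(0),m_0(1),m_0(\pm\infty)$, and call the remaining set $\mathcal Y$. It is open and, by Sard's theorem, of full measure. By (A1), $m_0(x)\in\mathcal Y$ for almost all $x\in[0,1]$.

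For $y\in\mathcal Y$, the equation $m_0(x)=y$ has finitely many solutions $x_1(y)<\dots<x_k(y)$. On each component of $\mathcal Y$, the number $k$ is constant and the $x_i$ are $C^1$ functions. Put

$$p_i=\pi_0(x_i),\qquad s_i=|m_0'(x_i)|,\qquad e_i=\operatorname{sgn}m_0'(x_i),\qquad w_i=p_i/s_i .$$

The loss, the smoothness constraint and the noise at level $y$ will be represented by the matrices

$$A=\operatorname{diag}\Big(1_{[0,1]}(x_i)\frac{s_i}{p_i^2}\Big),\qquad B=\operatorname{diag}\Big(\frac{s_i^{2\beta+1}}{p_i^2}\Big),\qquad W=\sigma^2\operatorname{diag}(w_i).$$

We write $|v|_A^2=v^*Av$, $\mathbf 1=(1,\dots,1)^\top$, $V_0=\mathbb R^k$ and $V_1=\{v:\mathbf 1^\top v=0\}$. For $j=0,1$ and $t\ge0$, define

$$(2.2)\qquad \Psi_j(y,t)=\inf\big\{\operatorname{tr}(AHWH^\top):\ H\in\mathbb R^{k\times k},\ |(I-H)v|_A^2\le t|v|_B^2\ \ \forall v\in V_j\big\}.$$

Let $j(y,\xi)=1$ if $|\xi|\rho(y)<\kappa$, and $j(y,\xi)=0$ otherwise. The efficiency constant is

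$$(2.3)\qquad \Gamma(\kappa)=\inf_{\lambda>0}\{\lambda\Delta+G_\kappa(\lambda)\},\qquad G_\kappa(\lambda)=\frac1{2\pi}\int_{\mathcal Y}\int_{\mathbb R}\Psi_{j(y,\xi)}(y,\lambda\xi^{2\beta})\,d\xi\,dy .$$

For a positive semidefinite matrix $\Sigma$, let

$$\Phi(\Sigma)=\Sigma^{1/2}(I+\Sigma^{1/2}W^{-1}\Sigma^{1/2})^{-1}\Sigma^{1/2}.$$

Finally, let $W_1=W-W\mathbf 1\mathbf 1^\top W/(\mathbf 1^\top W\mathbf 1)$.

**Lemma 2.1.** *Suppose that* (A1) *holds, and let $t>0$.*

(i) *$\Psi_j(y,t)=\sup_\Sigma\{\operatorname{tr}(A\Phi(\Sigma))-t\operatorname{tr}(B\Sigma)\}$, where $\Sigma$ runs over the positive semidefinite matrices with range in $V_j$. The functions $\Psi_j$ are continuous on $\mathcal Y\times(0,\infty)$.*

(ii) *$\Psi_1(y,t)\le\Psi_0(y,t)=\sum_{i:\,x_i\in[0,1]}\sigma^2p_i^{-1}(1-\sqrt t\,s_i^\beta)_+^2$.*

(iii) *$\Psi_1(y,t)\le\operatorname{tr}(AW_1)$. If $|v|_B^2=\tau|v|_A^2$ on $V_1$ for some $\tau>0$, then $\Psi_1(y,t)=(1-\sqrt{\tau t})_+^2\operatorname{tr}(AW_1)$.*

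Set

$$c_\beta=\frac1{2\pi}\int(1-|\xi|^\beta)_+^2\,d\xi=\frac{2\beta^2}{\pi(\beta+1)(2\beta+1)},\qquad D_j=\frac1{2\pi c_\beta}\int_{\mathcal Y}\int_{\mathbb R}\Psi_j(y,\xi^{2\beta})\,d\xi\,dy .$$

Part (ii) and the substitution $x=x_i(y)$ give $D_0=\int_0^1\sigma^2/\pi_0(x)\,dx$. In particular, all the integrals above are finite.

## 3. An Estimator Based on the Inverse Branches

By a *system of $\eta$-cells* we mean a finite family of non-overlapping compact intervals $J\subset\mathcal Y$, on each of which every $p_i$ and every $s_i$ varies by a factor of at most $1+\eta$. We denote by $A_J,B_J,W_J$ the matrices at the midpoint $y_J$ of $J$. The preimage $m_0^{-1}(J)$ is the disjoint union of the intervals $I_i=x_i(J)$. Each cell carries a $C^\infty$ function $\chi=\chi_J$ with values in $[0,1]$ and support in the interior of $J$. We omit the index $J$ where possible.

Since $\beta\ge2$, the members of $\mathcal U_\epsilon$ approach $m_0$ in $C^1$ on compact sets as $\epsilon\to0$. For small $\epsilon$ and $y$ in a neighbourhood of $J$, the equation $m(x)=y$ therefore has exactly $k$ solutions $x_i^m(y)$, close to the $x_i(y)$. Define the $\mathbb R^k$-valued functions $Z^m$ and $\zeta$ by

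$$Z_i^m(y)=e_i\Pi_m(x_i^m(y)),\qquad \zeta=\chi\,(Z^m-Z^{m_0}).$$

The set $\{m\le y\}$ is a union of intervals. Its right endpoints are the $x_i^m(y)$ with $e_i=1$, and its left endpoints are those with $e_i=-1$. Hence

$$(3.1)\qquad \mathbf 1^\top\zeta=\chi\,(F_m-F_0).$$

The right-hand side is determined by $\pi_m$. Write $\mathcal Ff(\omega)=\int f(y)e^{-\mathrm i\omega y}dy$ and $S=\mathcal F(\chi(F_m-F_0))$. The additional sample reveals $S$ on a band of frequencies.

**Lemma 3.1.** *Suppose that* (A1) *and* (A2) *hold, and let $c_J>0$ satisfy $c_J\max_J\rho<\kappa$. Then there are estimators $\widehat S(\omega)$ such that, for small $\epsilon$,*

$$\sup_{m\in\mathcal U_\epsilon}\ \sup_{h|\omega|\le c_J}E_m|\widehat S(\omega)-S(\omega)|^2=O(n^{-2}).$$

Fix $\lambda>0$ and $\eta\in(0,1)$. We choose a system of $\eta$-cells and, for each cell, the following objects:

- a number $c_J$ as in Lemma 3.1, or $c_J=0$ if $\kappa=0$;
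- a compact interval $J^-$ in the interior of $\{\chi_J=1\}$;
- an even, compactly supported, matrix-valued step function $H_J$, such that $H_J(\xi)$ satisfies the constraint in (2.2) at $(y_J,\lambda\xi^{2\beta})$, with $j=1$ for $|\xi|<c_J$ and $j=0$ otherwise.

We require that the set $\mathcal O=[0,1]\setminus m_0^{-1}(\bigcup J^-)$ has measure at most $\eta$ and that

$$(3.2)\qquad \sum_J\frac{|J|}{2\pi}\int\operatorname{tr}\big(A_JH_J(\xi)W_JH_J(\xi)^\top\big)\,d\xi\le G_\kappa(\lambda)+\eta .$$

Such a choice exists. A matrix that is feasible in (2.2) stays feasible when $t$ grows, $I$ is always feasible, and $0$ is feasible for large $t$. Thus step functions come arbitrarily close to the infimum in each cell. By continuity of $\Psi_j$ and integrability of $\Psi_0$, (3.2) then follows by taking short cells and $c_J$ close to $\kappa/\max_J\rho$ (large, if $\kappa=\infty$).

Let $K_0$ be a symmetric $C^\infty$ density with compact support, and define $K$ by $\mathcal FK=1-(1-(\mathcal FK_0)^2)^\beta$. Then $K$ is a smooth, compactly supported kernel of order at least $\beta$, and $|\mathcal FK|\le1$. Let $\bar m$ be the Nadaraya–Watson estimator with kernel $K$ and bandwidth $\delta h$, where $\delta\in(0,1)$ is small. Let $\widehat\Pi$ be the empirical distribution function of $X_0,\dots,X_{n-1}$.

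In each cell, let $\bar x_i$ be the inverse of $\bar m$ on $I_i$ and put

$$\bar\zeta_i=\chi\,\big(e_i\widehat\Pi\circ\bar x_i-Z_i^{m_0}\big).$$

With $u=B_J^{-1}\mathbf 1/(\mathbf 1^\top B_J^{-1}\mathbf 1)$, let $\widehat\zeta$ be the real part of the function with Fourier transform

$$(3.3)\qquad H_J(h\omega)\,\mathcal F\bar\zeta(\omega)+1\{h|\omega|<c_J\}\,(I-H_J(h\omega))\,u\,\widehat S(\omega).$$

For $x\in x_i(J^-)\cap[0,1]$, define

$$(3.4)\qquad \widehat m(x)=\bar m(x)+\frac{\bar\zeta_i-\widehat\zeta_i}{w_i}\big(\bar m(x)\big).$$

On $\mathcal O$, let $\widehat m$ be the Nadaraya–Watson estimator with bandwidth $\eta^{1/(2\beta+1)}h$. If one of these operations is undefined, put $\widehat m=m_0$. Finally, truncate $\widehat m$ to $[m_0-1,m_0+1]$.

**Theorem 3.1.** *Suppose that* (A1) *and* (A2) *hold. For every $\alpha>0$, the parameters of $\widehat m$ and a radius $\epsilon>0$ can be chosen so that*

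$$\limsup_{n\to\infty}\sup_{m\in\mathcal U_\epsilon}n^{\frac{2\beta}{2\beta+1}}E_m\|\widehat m-m\|^2_{L_2([0,1])}\le\Gamma(\kappa)+\alpha .$$

The estimator uses $m_0$, $\beta$, $L$ and $\sigma$. We make no claim of adaptivity.

## 4. Asymptotic Minimax Theory in Sobolev Classes

**Theorem 4.1.** *Suppose that* (A1) *and* (A2) *hold. Then $\liminf_{n\to\infty}R_n(\epsilon)\ge\Gamma(\kappa)$ for every $\epsilon>0$. Consequently,*

$$\lim_{\epsilon\to0}\liminf_{n\to\infty}R_n(\epsilon)=\lim_{\epsilon\to0}\limsup_{n\to\infty}R_n(\epsilon)=\Gamma(\kappa).$$

Let $\gamma(\beta)=(2\beta+1)^{1/(2\beta+1)}[\beta/(\pi(\beta+1))]^{2\beta/(2\beta+1)}$ be Pinsker's constant.

**Corollary 4.1.** *Under* (A1),

$$\Gamma(0)=\gamma(\beta)\Delta^{\frac1{2\beta+1}}\Big(\int_0^1\frac{\sigma^2}{\pi_0(x)}\,dx\Big)^{\frac{2\beta}{2\beta+1}},\qquad \Gamma(\infty)=\gamma(\beta)\Delta^{\frac1{2\beta+1}}D_1^{\frac{2\beta}{2\beta+1}},$$

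*and $\Gamma(\kappa)<\Gamma(0)$ for every $\kappa\in(0,\infty]$.*

The value $\Gamma(0)$ is the local form of the bound of Neumann and Thorarinsdottir. Under (A1) and (A2), it is therefore the exact risk if and only if $\kappa=0$.

**Remark 4.1.** A level with one preimage contributes nothing to $D_1$. If a level has two preimages and $A\ne0$, Lemma 2.1(iii) applies with $\tau=\operatorname{tr}B/\operatorname{tr}A$. The contribution to $D_1$ is then

$$\sigma^2\,\frac{w_1w_2}{w_1+w_2}\,(\operatorname{tr}A)^{1+\frac1{2\beta}}(\operatorname{tr}B)^{-\frac1{2\beta}}\,dy .$$

So the constant depends on the slopes of $m_0$, including those at points outside the interval of estimation.

**Remark 4.2.** Let $\beta=2$ and $m_0(x)=\alpha\cos(\pi kx)$ on $[0,1]$, continued by constants, where $\alpha>0$ is small enough that $\Delta>0$. Then $s_i=\pi k\rho(y)$ for all $i$, and Lemma 2.1(iii) applies with $\tau=s_i^4$. We obtain

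$$G_\kappa(\lambda)=\frac{D_1}\pi\int_0^{\pi k\kappa}(1-\sqrt\lambda\,z^2)_+^2\,dz+\frac{D_0}\pi\int_{\pi k\kappa}^\infty(1-\sqrt\lambda\,z^2)_+^2\,dz,$$

$$D_1=D_0-\int_0^1\frac{\sigma^2\,dx}{\sum_{z\in[0,1]:\,m_0(z)=m_0(x)}\pi_0(z)} .$$

**Remark 4.3.** The class $W_2^\beta(L)$ of Neumann and Thorarinsdottir imposes smoothness only near $[0,1]$: it requires $\int_{-r}^{1+r}(m^{(\beta)})^2\le L+M(r)$ for small $r$, where $0\le M(r)\to0$ as $r\to0$. Suppose that $m_0$ is constant on each side of $[0,1]$. Then Theorems 3.1 and 4.1 also hold with this condition in the definition of $\mathcal U_\epsilon$. The lower bound follows by inclusion. For the upper bound, all $I_i$ lie in $(0,1)$, so its proof uses the smoothness of $m$ only near $[0,1]$ and the exact bound $L$ only on $[0,1]$.

One relation among many branches is worth little, and this determines the worst case. Let $\mathcal M=\{m:|m(x)|\le C_3|x|\text{ for }|x|>C_4\}$, with $0<C_3<1$ and $C_4>0$.

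**Corollary 4.2.** *Let $\beta\ge2$ in model* (2.1). *Then*

$$\liminf_{n\to\infty}\inf_{\widetilde m}\sup_{m\in W_2^\beta(L)\cap\mathcal M}n^{\frac{2\beta}{2\beta+1}}\Big(\int_0^1\frac{\sigma^2}{\pi_m}\Big)^{-\frac{2\beta}{2\beta+1}}E_m\|\widetilde m-m\|^2_{L_2([0,1])}\ge\gamma(\beta)L^{\frac1{2\beta+1}},$$

*even if $\widetilde m$ may depend on $\pi_m$ as well as on the path, and even if the supremum is restricted to bounded $m$.*

Finally, the condition $\beta\ge2$ cannot be dropped from Theorem 3.1.

**Proposition 4.1.** *Let $\beta=1$ and $N=\infty$. Let $m_0$ be a bounded $C^1$ function with $m_0'>0$ everywhere and $\Delta>0$. Then* (2.3) *gives $\Gamma(\infty)=0$, but $\inf_{\epsilon>0}\liminf_{n\to\infty}R_n(\epsilon)>0$.*

## 5. Proofs

The letters $C$ and $c$ denote positive constants which may change from place to place. The exponent $M$ may be taken arbitrarily large. Constants implied by $O(\eta)$ depend only on $\beta$.

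Let $P_m$ be the transition operator of (2.1), acting on densities. For $\|m-m_0\|_\infty\le1$, Doeblin's condition holds uniformly. Thus $P_m$ contracts the $L_1$-norm of functions with integral zero by a fixed factor, and

$$(5.1)\qquad \|\pi_m-\pi_0\|_1+\sup_t\|P_m^t\pi_0-\pi_0\|_1\le C\|P_m\pi_0-\pi_0\|_1\le C\|m-m_0\|_\infty .$$

One more application of $P_m$ shows that $\pi_m$ and $P_m^t\pi_0$ tend to $\pi_0$ as $\|m-m_0\|_\infty\to0$. The convergence holds with all derivatives, uniformly in the argument and in $t$.

We need three auxiliary lemmas. For functions on a compact interval, write $f_l\rightharpoonup f$ if $f_l\to f$ uniformly and $\|f_l^{(\beta)}\|_2$ is bounded. By the compact Sobolev embedding, $f_l\to f$ in $C^{\beta-1}$ in that case, and $f_l^{(\beta)}\to f^{(\beta)}$ weakly in $L_2$.

**Lemma 5.1.** *Let $\beta\ge2$. Suppose that $g_l\rightharpoonup g$ on $\Lambda$, that $g'$ has no zero, and that $f_l\rightharpoonup f$ on an interval containing all $g_l(\Lambda)$. Then $g_l^{-1}\rightharpoonup g^{-1}$ on compact intervals contained in all $g_l(\Lambda)$. Moreover, $f_l\circ g_l\rightharpoonup f\circ g$ and, in $L_2(\Lambda)$,*

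$$(f_l\circ g_l-f\circ g)^{(\beta)}=(g')^\beta\,(f_l-f)^{(\beta)}\circ g_l+(f'\circ g)\,(g_l-g)^{(\beta)}+o(1).$$

*Proof.* By the chain rule, $(f\circ g)^{(\beta)}$ equals $(g')^\beta f^{(\beta)}\circ g+(f'\circ g)g^{(\beta)}$ plus a polynomial in the $f^{(j)}\circ g$ and $g^{(j)}$ with $j<\beta$. These lower order quantities converge uniformly. Approximating $f^{(\beta)}$ by continuous functions shows that $f^{(\beta)}\circ g_l\to f^{(\beta)}\circ g$ in $L_2$. This proves the claims on compositions. The claim on inverses follows from the chain rule for $g_l^{-1}\circ g_l$, since $|g_l'|$ is eventually bounded away from zero. $\square$

**Lemma 5.2.** *Let $J\subset(\tilde a,\tilde b)$ and $\tilde\rho(y)=\sqrt{(\tilde b-y)(y-\tilde a)}$. Let $T_j$ be the Chebyshev polynomials of $[\tilde a,\tilde b]$, let $f_\omega(y)=\chi_J(y)e^{-\mathrm i\omega y}$, and fix $c\in(0,1)$.*

(i) *If $|\omega|\max_J\tilde\rho\le(1-c)d$, the Chebyshev partial sum of $f_\omega$ of degree $d-1$ differs from $f_\omega$ by $O(d^{-M})$, uniformly on $[\tilde a,\tilde b]$.*

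(ii) *If $|\omega|\min_J\tilde\rho\ge(1+c)d$, then $\int f_\omega T_j\,dy=O(d^{-M})$ for all $j\le d$.*

*Proof.* Substitute $y(\vartheta)=\frac12(\tilde a+\tilde b)+\frac12(\tilde b-\tilde a)\cos\vartheta$, so that $|y'(\vartheta)|=\tilde\rho(y)$. Both the $j$th Chebyshev coefficient and the integral in (ii) become sums of two oscillatory integrals. These have a fixed smooth amplitude supported inside $(0,\pi)$ and phases $-\omega y(\vartheta)\pm j\vartheta$.

All derivatives of the phases are $O(j+|\omega|)$. On the support, the first derivative has modulus at least a constant times $j+|\omega|$, for $j\ge d$ in case (i) and for $j\le d$ in case (ii). Repeated integration by parts gives the bound $O((j+|\omega|)^{-M-1})$, and both claims follow. $\square$

Write $K_{\delta h}=K(\cdot/(\delta h))/(\delta h)$ and

$$U(x)=\frac{\sigma}{n\pi_m(x)}\sum_{t=1}^nK_{\delta h}(x-X_{t-1})\varepsilon_t .$$

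**Lemma 5.3.** *Fix $\delta\in(0,1)$ and a compact interval $\Lambda$. Uniformly in $m\in\mathcal U_1$, there are events $\mathcal X_n$ of probability $1-O(n^{-1})$ on which*

$$\|\bar m-m\|_{C^1(\Lambda)}=o(1),\qquad \sup_\Lambda|\widehat\Pi-\Pi_m|=o(h^\beta),\qquad \bar m-m=(1+o(1))(U+r)\ \text{ on }\Lambda .$$

*Here $\sup_\Lambda EU^2\le C\delta^{-1}h^{2\beta}$ and $E\|r\|^2_{L_2(\Lambda)}\le(C\delta^{2\beta}+o(1))h^{2\beta}$, with $C$ independent of $\delta$.*

*Proof.* The chain $(X_{t-1},X_t)$ satisfies a uniform Doeblin condition. By Hoeffding's inequality for such chains (Glynn and Ormoneit, 2002), the average of a bounded function $f$ of this chain is within $\|f\|_\infty n^{-1/2}\log n$ of its mean, with probability $1-O(n^{-M})$.

Truncate $X_t$ at $\pm\log n$. On a polynomially fine grid, apply this inequality to $\widehat\Pi$, to the numerator and denominator of $\bar m$, and to the derivatives of the last two. The uniform deviation of $\widehat\Pi$ is $O(n^{-1/2}\log n)=o(h^\beta)$. The other deviations are $O(h^{-2}n^{-1/2}\log^2n)=o(1)$, because $h^{-2}\le n^{2/5}$. The means $K_{\delta h}*(m\pi_m)$ and $K_{\delta h}*\pi_m$ tend to $m\pi_m$ and $\pi_m$ in $C^1(\Lambda)$. This gives the three displayed statements, with

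$$r(x)=\frac1{n\pi_m(x)}\sum_{t=1}^nK_{\delta h}(x-X_{t-1})\big(m(X_{t-1})-m(x)\big).$$

The summands are bounded, so $\operatorname{var}r(x)=O(n^{-1})=o(h^{2\beta})$. The mean $Er=[K_{\delta h}*(m\pi_m)-m\,K_{\delta h}*\pi_m]/\pi_m$ has $L_2(\Lambda)$-norm at most $C(\delta h)^\beta$, since $K$ is of order at least $\beta$. The bound for $U$ follows from the orthogonality of martingale differences. $\square$

*Proof of Lemma 2.1.* (i) If $V_j=\{0\}$, both sides vanish. Otherwise (2.2) is a convex program with one matrix inequality on $V_j$, and $H=I$ satisfies this inequality strictly. Strong Lagrange duality therefore holds. The multipliers are the matrices $\Sigma$ of the statement, and the Lagrangian is

$$\operatorname{tr}\big(A\,[HWH^\top+(I-H)\Sigma(I-H)^\top]\big)-t\operatorname{tr}(B\Sigma).$$

The matrix in square brackets is smallest, in the semidefinite order, at $H=\Sigma(\Sigma+W)^{-1}$, where it equals $\Phi(\Sigma)$. This proves the formula. It also shows that $\Phi$ is concave in $\Sigma$, and that changing the entries of $W$ by factors $1+O(\eta)$ changes $\Phi$ by at most such a factor.

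By the formula, $\Psi_j$ is convex, hence continuous, in $t>0$. If the entries of $A,B,W$ at $y$ and $\tilde y$ differ by factors of at most $q\ge1$, then (2.2) gives $\Psi_j(\tilde y,q^2t)\le q^2\Psi_j(y,t)$, and the same with $y$ and $\tilde y$ interchanged. Joint continuity follows.

(ii) The inequality is clear. For the identity, use $H=\operatorname{diag}((1-\sqrt t\,s_i^\beta)_+)$ in (2.2) and diagonal $\Sigma$ in (i), together with

$$\sup_{z\ge0}\Big\{\frac z{1+z}-qz\Big\}=(1-\sqrt q)_+^2 .$$

(iii) The matrix $H_1=W_1W^{-1}$ is the identity on $V_1$, and $H_1WH_1^\top=W_1$. This gives the first claim. For the second, use $H=(1-\sqrt{\tau t})_+H_1$ and $\Sigma=zW_1$. Since $W^{-1/2}W_1W^{-1/2}$ is an orthogonal projection, $\Phi(zW_1)=zW_1/(1+z)$. Also $\operatorname{tr}(BW_1)=\tau\operatorname{tr}(AW_1)$, so the upper and lower bounds coincide. $\square$

*Proof of Lemma 3.1.* If $N=\infty$, then $S$ is known. Otherwise choose $\kappa'$ with $c_J\max_J\rho<\kappa'<\kappa$, and put $d=\lfloor\kappa'/h\rfloor$. For a small $\epsilon_0>0$, Lemma 5.2(i) applies on $[a-\epsilon_0,b+\epsilon_0]$ whenever $h|\omega|\le c_J$. This interval carries $\nu_m$ if $\epsilon\le\epsilon_0$.

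Let $Q_\omega(y)=\sum_{j=1}^dq_j(\omega)y^j$ be a primitive of the Chebyshev partial sum. Its derivative is bounded on a fixed interval, so $|q_j(\omega)|\le C^d$. Integration by parts gives

$$S(\omega)=\int Q_\omega\,d\nu_0-\int Q_\omega\,d\nu_m+O(n^{-M}).$$

The monic Hermite polynomials satisfy $E\,\mathrm{He}_j(z+\varepsilon_1)=z^j$ and

$$E\,\mathrm{He}_j(z+\varepsilon_1)^2=\sum_{l=0}^j\binom jl^2l!\,z^{2(j-l)}\le j!\,(1+|z|)^{2j}.$$

Hence

$$\widehat S(\omega)=\int Q_\omega\,d\nu_0-\sum_{j=1}^dq_j(\omega)\,\frac{\sigma^j}N\sum_{l=1}^N\mathrm{He}_j(Y_l/\sigma)$$

has bias $O(n^{-M})$ and variance at most $C^dd!/N$. Now $\log(C^dd!)=(\kappa'+o(1))h^{-1}\log(1/h)$. By (A2), the variance is $O(n^{-M})$. $\square$

*Proof of Theorem 3.1.* In this proof, $o(1)$ refers to $n\to\infty$ followed by $\epsilon\to0$, uniformly in $m\in\mathcal U_\epsilon$, with the parameters of the estimator fixed. Constants $C_\eta$ may depend on the cells and filters but not on $\delta$.

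We apply Lemma 5.3 to both kernel estimators. The complements of the events $\mathcal X_n$ contribute $O(n^{-1})$ to the risk. The final truncation does not increase the loss. With $\Lambda=[0,1]$, the lemma bounds the contribution of $\mathcal O$ by

$$(5.2)\qquad \big(C\eta^{2\beta/(2\beta+1)}+o(1)\big)h^{2\beta},$$

where $C$ does not depend on $\eta$. For $\bar m$ we take an interval $\Lambda$ containing all the $I_i$.

*Linearization.* For $y\in\operatorname{supp}\chi$ we have $\bar m(\bar x_i(y))=y=m(x_i^m(y))$. Apply the mean value theorem to $\Pi_m$ and to either $\bar m$ or $m$. On $\mathcal X_n$, this yields

$$(5.3)\qquad (\bar\zeta_i-\zeta_i)(y)=-(1+o(1))\,\chi(y)w_i(y)\,(\bar m-m)(x)+o(h^\beta),$$

both for $x=x_i^m(y)$ and for $x=\bar x_i(y)$.

The second version and (3.4) give, on $x_i(J^-)\cap[0,1]$,

$$\widehat m-m=\frac{\zeta_i-\widehat\zeta_i}{w_i}\circ\bar m+o(1)(\bar m-m)+o(h^\beta).$$

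Substitute $y=\bar m(x)$ and note that $1/(w_i^2s_i)=s_i/p_i^2$. Up to an error $o(h^\beta)$ in root mean square, the risk outside $\mathcal O$ is therefore at most

$$(5.4)\qquad (1+O(\eta))\sum_JE\Big[1_{\mathcal X_n}\int_{\mathbb R}|\widehat\zeta-\zeta|^2_{A_J}\,dy\Big].$$

The first version of (5.3) gives $\bar\zeta-\zeta=-\Xi+r^*$. Here $\Xi_i=\chi w_i\,U\circ x_i^m$ has mean zero, and $E[1_{\mathcal X_n}\|r^*\|_2^2]\le(C_\eta\delta^{2\beta}+o(1))h^{2\beta}$. By Lemma 3.1, the difference between (3.3) and $\mathcal F\zeta$ equals

$$(5.5)\qquad -H_J(h\omega)\,\mathcal F\Xi-(I-H_J(h\omega))\big(\mathcal F\zeta-1\{h|\omega|<c_J\}\,uS\big)$$

plus a remainder which obeys a bound of the same form as that for $r^*$. The first term in (5.5) is centred and the second is nonrandom, so their mean squares add.

*Variance.* For $v\in\mathbb C^k$ and any $\omega$,

$$v^*\mathcal F\Xi(\omega)=\frac\sigma n\sum_{t=1}^n\varepsilon_t\sum_i(K_{\delta h}*f_i)(X_{t-1}),\qquad f_i=1_{I_i}\,\bar v_i\,e^{-\mathrm i\omega m}\,\frac{((\chi w_i)\circ m)\,|m'|}{\pi_m}.$$

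We have $|f_i|\le(1+o(1))|v_i|$ and $\|K_{\delta h}*f_i\|_2\le\|f_i\|_2$. For large $n$, the functions $K_{\delta h}*f_i$ have disjoint supports. Therefore

$$E|v^*\mathcal F\Xi(\omega)|^2\le(1+o(1))\frac{\sigma^2}n\sum_i|v_i|^2|I_i|\max_Jp_i\le(1+O(\eta))\frac{|J|}n\,v^*W_Jv .$$

Now use Parseval's identity, (3.2) and $1/(nh)=h^{2\beta}$. Summed over the cells, the first term of (5.5) contributes at most $(1+O(\eta))(G_\kappa(\lambda)+\eta)h^{2\beta}$.

*Bias.* By (3.1), $\mathcal F\zeta-uS$ is the $B_J$-orthogonal projection of $\mathcal F\zeta$ on the complexification of $V_1$. By the constraint in (2.2), the second term of (5.5) therefore contributes at most

$$\lambda h^{2\beta}\sum_J\int|\zeta^{(\beta)}|^2_{B_J}\,dy .$$

Consider any sequence of functions $m\in\mathcal U_\epsilon$ with $\epsilon\to0$. Then $m\rightharpoonup m_0$ on compact intervals, and $\Pi_m\to\Pi_0$ with all derivatives. By Lemma 5.1, $Z^m\rightharpoonup Z^{m_0}$ near $J$. Hence $\zeta^{(\beta)}=\chi(Z^m-Z^{m_0})^{(\beta)}+o(1)$ in $L_2$.

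Apply Lemma 5.1 to the identity $Z_i^m\circ m=e_i\Pi_m$. Since $(Z_i^{m_0})'=w_i$, we get

$$(m_0')^\beta\,(Z_i^m-Z_i^{m_0})^{(\beta)}\circ m=-(w_i\circ m_0)\,(m-m_0)^{(\beta)}+o(1)\quad\text{in }L_2(I_i).$$

A change of variables and the weak convergence of $m^{(\beta)}$ now give

$$\sum_J\int|\zeta^{(\beta)}|_{B(y)}^2\,dy\le\|(m-m_0)^{(\beta)}\|_2^2+o(1)=\|m^{(\beta)}\|_2^2-\|m_0^{(\beta)}\|_2^2+o(1)\le\Delta+o(1).$$

Together with (5.2) and (5.4), these bounds show that the normalized maximal risk is at most

$$(1+O(\eta))\big(\lambda\Delta+G_\kappa(\lambda)+\eta\big)+C\eta^{2\beta/(2\beta+1)}+C_\eta\delta^\beta+o(1).$$

Choose $\lambda$ nearly optimal in (2.3). Then choose $\eta$, $\delta$ and $\epsilon$ small, in this order. $\square$

*Proof of Theorem 4.1.* In view of Theorem 3.1, only the lower bound has to be proved. Fix $\alpha>0$.

*Step 1: Prior covariances.* Let $\Omega_1$ and $\Omega_0$ be the open subsets of $\mathcal Y\times(0,\infty)$ on which $\xi\rho(y)<\kappa$ and $\xi\rho(y)>\kappa$, respectively. Call $\Sigma(y,\xi)$ a *field* if it is a finite sum of terms of the following kind: the indicator of a rectangle with compact closure in some $\Omega_j$, times a positive semidefinite matrix with range in $V_j$. Put

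$$\mathcal R(\Sigma)=\frac1\pi\iint\operatorname{tr}(A\Phi(\Sigma))\,d\xi\,dy,\qquad \mathcal E(\Sigma)=\frac1\pi\iint\xi^{2\beta}\operatorname{tr}(B\Sigma)\,d\xi\,dy .$$

By continuity, a near-maximizer in Lemma 2.1(i) at one point $(y,\xi)$ remains a near-maximizer nearby. Fine grids on compact subsets of $\Omega_0\cup\Omega_1$ therefore give

$$\sup_\Sigma\{\mathcal R(\Sigma)-\lambda\mathcal E(\Sigma)\}=G_\kappa(\lambda),\qquad\lambda>0.$$

The function $\mathcal V(\ell)=\sup\{\mathcal R(\Sigma):\mathcal E(\Sigma)\le\ell\}$ is thus finite. It is also concave and nondecreasing. Let $\lambda_0\ge0$ be a supergradient at $\Delta$. For $\lambda>\lambda_0$ we have $G_\kappa(\lambda)\le\mathcal V(\Delta)-\lambda_0\Delta$. Letting $\lambda\downarrow\lambda_0$ gives $\Gamma(\kappa)\le\mathcal V(\Delta)$. As $\mathcal V$ is continuous at $\Delta$, we can fix a field with

$$(5.6)\qquad \mathcal E(\Sigma)<\Delta,\qquad\mathcal R(\Sigma)>\Gamma(\kappa)-\alpha .$$

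For any $\eta>0$, there is a system of $\eta$-cells such that $\Sigma(y,\xi)=\Sigma_J(\xi)$ in the interior of each $J$ and $\Sigma=0$ outside the cells. We take $\chi_J=1$ on a subset of $J$ of measure at least $(1-\eta)|J|$.

*Step 2: The parametric family.* For $l\ge1$, let $\omega_l=\pi l/|J|$ and $\phi_l(y)=\sqrt{2/|J|}\cos(\omega_l(y-\min J))$. Put $\Sigma_{J,l}=\Sigma_J(h\omega_l)$ and

$$\zeta_J=n^{-1/2}\chi_J\sum_l\Sigma_{J,l}^{1/2}\,\theta_{J,l}\,\phi_l,\qquad\theta_{J,l}\in\mathbb R^k .$$

The sum runs over the $O(1/h)$ indices with $\Sigma_{J,l}\ne0$. Under the prior, all coordinates of $\theta=(\theta_{J,l})$ are i.i.d. Their density is symmetric, $C^1$ and compactly supported, with variance at most $1$ and Fisher information at most $1+\eta$. The estimates below are uniform on the support of the prior. We have

$$(5.7)\qquad \|\zeta_J^{(j)}\|_\infty=O(h^{\beta-j-1/2}),\qquad\|\zeta_J^{(j)}\|_2=O(h^{\beta-j}),\qquad0\le j\le\beta .$$

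Define $\psi_1=e_i\,\zeta_{J,i}\circ m_0$ on the intervals $I_i$ of each cell, and $\psi_1=0$ elsewhere. For every smooth $Q$,

$$(5.8)\qquad \int Q(m_0)\,\psi_1'\,dx=-\sum_J\int Q'\,\mathbf 1^\top\zeta_J\,dy .$$

Let $\Lambda=[x_-,x_+]$ contain $[0,1]$ and all the $I_i$ in its interior. If $\kappa=\infty$, then $\mathbf 1^\top\zeta_J=0$, so (5.8) vanishes. In this case we put $\psi_2=0$.

If $\kappa<\infty$, we add a correction $\psi_2$ which cancels (5.8) for polynomials. Write $m_0(\Lambda)=[\tilde a,\tilde b]$, and let $\tilde\rho$ be as in Lemma 5.2. By compactness, we can choose $\kappa'>\kappa$ and enlarge $\Lambda$ so that $\xi\tilde\rho(y)>\kappa'$ on the closures of those rectangles of the field which lie in $\Omega_0$. Let

$$d=\lfloor\kappa'/h\rfloor,\qquad \varpi(x)=((x-x_-)(x_+-x))_+^\beta .$$

Let $Q_\theta$ be the unique polynomial of degree at most $d$ such that

$$(5.9)\qquad \int Q(m_0)\,Q_\theta(m_0)\,\varpi\,dx=\sum_J\int Q'\,\mathbf 1^\top\zeta_J\,dy\qquad\text{whenever }\deg Q\le d .$$

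Put $\psi_2(x)=\int_{-\infty}^xQ_\theta(m_0)\,\varpi$. The choice $Q=1$ shows that $\psi_2$ vanishes outside $\Lambda$.

To bound $\psi_2$, let $\|Q\|$ be the maximum of $|Q|$ on $[\tilde a,\tilde b]$. Markov's inequality gives $\|Q'\|\le Cd^2\|Q\|$. Only frequencies from $\Omega_0$ occur in $\mathbf 1^\top\zeta_J$. Expanding $Q'$ in Chebyshev polynomials and using Lemma 5.2(ii), we see that the right-hand side of (5.9) is $O(n^{-M})|\theta|\,\|Q\|$.

Markov's inequality also shows that $|Q\circ m_0|\ge\|Q\|/2$ on a subinterval of $\Lambda$ of length $cd^{-2}$. Hence $\int Q(m_0)^2\varpi\ge cd^{-2\beta-2}\|Q\|^2$. Taking $Q=Q_\theta$ in (5.9) gives $\|Q_\theta\|=O(n^{-M})|\theta|$. By Markov's inequality once more,

$$(5.10)\qquad \|\psi_2\|_{C^\beta}=O(n^{-M})\,|\theta|\qquad\text{for all }\theta .$$

In both cases, $\psi=\psi_\theta=\psi_1+\psi_2$ is linear in $\theta$ and supported in $\Lambda$, and $\psi\rightharpoonup0$. Define

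$$g_\theta=\Pi_0^{-1}\circ(\Pi_0+\psi),\qquad m_\theta=m_0\circ g_\theta^{-1}.$$

For large $n$, $g_\theta$ is an increasing diffeomorphism which equals the identity outside $\Lambda$. By Lemma 5.1, $g_\theta\rightharpoonup\mathrm{id}$ and $m_\theta\rightharpoonup m_0$. Moreover, $g_\theta(x)-x=(1+o(1))\psi(x)/\pi_0(x)$. Since $\|\psi'\|_\infty\to0$, we also have $\psi\circ g_\theta=(1+o(1))\psi$. With (5.7) and (5.10), this yields

$$(5.11)\qquad \Big\|m_\theta-m_0+\frac{m_0'}{\pi_0}\psi_1\Big\|_2=o(h^\beta),\qquad\|m_\theta-m_0\|_2=O(h^\beta).$$

*Step 3: The prior concentrates on $\mathcal U_\epsilon$.* Apply Lemma 5.1 to the definition of $\psi_1$, to $\Pi_0\circ g_\theta=\Pi_0+\psi$, and to $m_\theta\circ g_\theta=m_0$. Up to terms which are $o(1)$ in $L_2$,

$$\psi_1^{(\beta)}=e_i(m_0')^\beta\,\zeta_{J,i}^{(\beta)}\circ m_0\ \text{ on }I_i,\qquad \pi_0\,g_\theta^{(\beta)}=\psi_1^{(\beta)},\qquad(m_\theta-m_0)^{(\beta)}\circ g_\theta=-m_0'\,g_\theta^{(\beta)} .$$

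Since $(m_\theta-m_0)^{(\beta)}\to0$ weakly, it follows that

$$\begin{aligned}\int(m_\theta^{(\beta)})^2&=L-\Delta+\sum_J\int|\zeta_J^{(\beta)}|^2_{B(y)}\,dy+o(1)\\&\le L-\Delta+(1+O(\eta))\sum_{J,l}h\,(h\omega_l)^{2\beta}\,|\Sigma_{J,l}^{1/2}\theta_{J,l}|^2_{B_J}+o(1).\end{aligned}$$

The last sum has variance $O(h)$. The points $h\omega_l$ have spacing $\pi h/|J|$, so its mean is at most $(1+O(\eta))\mathcal E(\Sigma)+o(1)$. By (5.6), if $\eta$ is small, then $m_\theta\in\mathcal U_\epsilon$ with prior probability tending to one.

*Step 4: The side information is negligible.* If $X$ has density $\pi_0$, then $g_\theta^{-1}(X)$ has density $\pi_0+\psi'$. The law $\nu_\theta^*$ of $m_\theta(X)$ therefore satisfies

$$\int Q\,d\nu^*_\theta=\int Q\,d\nu_0+\int Q(m_0)\,\psi'\,dx,\qquad P_{m_\theta}\pi_0=\nu_\theta^**\varphi_\sigma .$$

If $\kappa=\infty$, then $\nu_\theta^*=\nu_0$, and so $\pi_{m_\theta}=\pi_0$ exactly.

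Let $\kappa<\infty$. By (5.8) and (5.9), the measures $\nu_\theta^*$ and $\nu_0$, both carried by $[a,b]$, have the same moments up to order $d$. Let $\mu$ be their mean, and write $\|f\|_*^2=\int f^2/\pi_0$. Jensen's inequality gives $\pi_0\ge c\,\varphi_\sigma(\cdot-\mu)$. The Hermite expansion then yields

$$\|P_{m_\theta}\pi_0-\pi_0\|_*^2\le C\sum_{j>d}\frac{\big(\int(y-\mu)^j\,d(\nu_\theta^*-\nu_0)\big)^2}{\sigma^{2j}\,j!}\le\frac{C^d}{d!}.$$

Since $m_\theta$ is bounded, $\|P_{m_\theta}f\|_*\le C\|f\|_1$. Also $\|f\|_1\le\|f\|_*$. Using (5.1), we obtain

$$\|\pi_{m_\theta}-\pi_0\|_*\le C\|\pi_{m_\theta}-\pi_0\|_1+\|P_{m_\theta}\pi_0-\pi_0\|_*\le(C^d/d!)^{1/2}.$$

Because $\kappa'>\kappa$, (A2) implies $(N+1)\|\pi_{m_\theta}-\pi_0\|_*^2\to0$.

In both cases, the law of the data is thus within total variation distance $o(1)$ of a *modified experiment*. There $X_0$ and the $Y_l$ have density $\pi_0$, and only the $n$ transitions depend on $\theta$.

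By (5.11), all $m_\theta$ lie in an $L_2([0,1])$-ball of radius $Ch^\beta$ around $m_0$. Projecting an estimator onto this ball does not increase its loss at any $m_\theta$, and it makes the normalized loss bounded. At a cost of $o(1)$ we may therefore use the unrestricted prior, pass to the modified experiment, and replace $m_\theta$ in the loss by $m_0-(m_0'/\pi_0)\psi_1$. After the substitution $y=m_0(x)$, this gives

$$(5.12)\qquad R_n(\epsilon)\ge h^{-2\beta}\sum_JE\int\big|\zeta_J-E(\zeta_J\mid X_0,\dots,X_n)\big|^2_{A(y)}\,dy-o(1).$$

The expectations refer to the prior and the modified experiment.

*Step 5: The Bayes risk.* The derivative of $m_\theta$ with respect to $\theta$ in a direction $v$ satisfies

$$(\partial_vm_\theta)\circ g_\theta=-\frac{m_0'\,\psi_v}{\pi_0+\psi_\theta'} ,$$

and it vanishes outside $\Lambda$. By the remark after (5.1), every $X_t$ has density $(1+o(1))\pi_0$ on $\Lambda$. Using (5.10), $\chi_J\le1$ and the orthonormality of the $\phi_l$, we can bound the Fisher information matrix $\mathcal I(\theta)$:

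$$\begin{aligned}v^\top\mathcal I(\theta)v&=(1+o(1))\frac n{\sigma^2}\int\frac{(m_0')^2\psi_v^2}{\pi_0}\,dx\\&\le(1+O(\eta))\sum_{J,l}v_{J,l}^\top\Sigma_{J,l}^{1/2}W_J^{-1}\Sigma_{J,l}^{1/2}v_{J,l}+o(1)|v|^2 .\end{aligned}$$

The likelihood is Gaussian, with conditional means that are $C^1$ in $\theta$ and have bounded derivatives. The matrix van Trees inequality (van Trees, 1968; see also Gill and Levit, 1995) therefore applies. It states that the expected posterior covariance matrix dominates $(E\mathcal I(\theta)+\mathcal I_0)^{-1}$, where $\mathcal I_0$ is the information matrix of the prior. Here $\mathcal I_0\preceq(1+\eta)I$. For large $n$, the expected posterior covariance matrix thus dominates the block diagonal matrix with blocks

$$(1-O(\eta))\big(I+\Sigma_{J,l}^{1/2}W_J^{-1}\Sigma_{J,l}^{1/2}\big)^{-1}.$$

The sum in (5.12) is the trace of the product of this covariance matrix with a positive semidefinite matrix. Furthermore, $\int\chi_J^2\phi_l^2\ge1-2\eta$. With $\Phi$ evaluated at $y_J$, we conclude that

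$$R_n(\epsilon)\ge(1-O(\eta))\sum_{J,l}h\operatorname{tr}\big(A_J\Phi(\Sigma_{J,l})\big)-o(1)\ge(1-O(\eta))\,\mathcal R(\Sigma)-o(1).$$

Let $n\to\infty$, then $\eta\to0$, and finally $\alpha\to0$ in (5.6). $\square$

*Proof of Corollary 4.1.* By scaling, $G_0(\lambda)=c_\beta D_0\lambda^{-1/(2\beta)}$ and $G_\infty(\lambda)=c_\beta D_1\lambda^{-1/(2\beta)}$. Minimization over $\lambda$ gives the two formulas.

Let $\kappa>0$. On the set of levels with $A\neq0$, which has positive measure, Lemma 2.1 gives

$$\Psi_1(y,t)\le\operatorname{tr}(AW_1)<\operatorname{tr}(AW)=\Psi_0(y,0+).$$

At these levels $\Psi_1(y,t)<\Psi_0(y,t)$ for small $t$. Hence $G_\kappa(\lambda)<G_0(\lambda)$ for every $\lambda$. Now use the $\lambda$ at which $\Gamma(0)$ is attained. $\square$

*Proof of Corollary 4.2.* Take $m_0=\alpha f_k$, where $f_k$ is smooth, has compact support, and equals $\cos(\pi kx)$ on $[0,1]$. For small $\alpha$ and $\epsilon$, (A1) holds and $\mathcal U_\epsilon\subset W_2^\beta(L)\cap\mathcal M$.

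Every level in $\mathcal Y\cap(-\alpha,\alpha)$ has $k$ preimages in $[0,1]$, all with the same absolute slope $s$. In Lemma 2.1(i), restrict $\Sigma$ to these $k$ coordinates. Since $W$ is diagonal, part (iii) applies to the restricted problem with $\tau=s^{2\beta}$. With sums over these preimages,

$$\Psi_1(y,t)\ge(1-\sqrt t\,s^\beta)_+^2\,\sigma^2\Big(\sum_i\frac1{p_i}-\frac k{\sum_ip_i}\Big)\ge\Big(1-\frac1k\Big)\Psi_0(y,t),$$

where the last step is the Cauchy–Schwarz inequality. Thus $D_1\ge(1-1/k)D_0$.

As $\epsilon\to0$, the integral $\int_0^1\sigma^2/\pi_m$ tends to $D_0$ uniformly on $\mathcal U_\epsilon$. By Theorem 4.1 with $N=\infty$, the left-hand side in the corollary is at least $\gamma(\beta)\Delta^{1/(2\beta+1)}(1-1/k)^{2\beta/(2\beta+1)}$. Let $\alpha\to0$, so that $\Delta\to L$, and then let $k\to\infty$. $\square$

*Proof of Proposition 4.1.* Every level has one preimage, so $\Psi_1=0$ and $\Gamma(\infty)=0$.

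Here $h=n^{-1/3}$. For a small $c_0>0$, choose $\lfloor c_0/h\rfloor$ disjoint subintervals of $[0,1]$, each of $\pi_0$-measure $h$. On each of them, define a *fold* as the continuous map of the interval onto itself which, in the coordinate $\Pi_0(x)$, has slopes $3,-3,3$ on the three thirds. A fold fixes the endpoints and preserves $\pi_0$.

For $\theta\in\{0,1\}^{\lfloor c_0/h\rfloor}$, let $m_\theta$ be $m_0$ composed with the folds selected by $\theta$. If $X$ has density $\pi_0$, then $m_\theta(X)$ has law $\nu_0$. Hence $\pi_{m_\theta}=\pi_0$ for all $\theta$.

One fold changes $\int(m')^2$ by $O(h)$ and changes the function by $O(h)$ uniformly. The squared $L_2$-norm of the change is of exact order $h^3$. If $c_0$ is small enough, depending on $\Delta$ and $m_0$ but not on $\epsilon$, then all $m_\theta$ belong to $\mathcal U_\epsilon$ for large $n$.

The Kullback–Leibler divergence between neighbouring hypotheses is $O(nh^3)=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now bounds the minimax risk from below by $c\,h^{-1}h^3=c\,n^{-2/3}$, with $c$ independent of $\epsilon$. $\square$
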